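# A Short Proof for Cardinality-Preserving Continual Release of Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a longitudinal study, each of $n$ users reports one symbol at each of $T$ time steps. Babashah, Chaturvedi, Henzinger, and Steiner (2026) showed how to continually release, under $\rho$-zCDP, a synthetic binary dataset with exactly $n$ rows that preserves the count of every pattern of length $\ell\le k$ up to error $O(\ell^2\sqrt{kT/\rho}\,\ln(nkT/\beta))$, with probability $1-\beta$. We give a short proof of this theorem. The mechanism adds Gaussian noise to the counts and publishes the column that fits them best. The analysis rests on one observation: if synthetic rows are greedily paired with real rows and copy their partners' next symbols, then no pattern has larger error than its prefix had one step earlier. The argument works for any alphabet size $d$ and gives the smaller error $O(\ell\sqrt{(kT/\rho)\ln(dnkT/\beta)})$.

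## 1 Introduction

Synthetic data lets analysts study a sensitive dataset without seeing it. In a longitudinal study the dataset has one row per user and grows by one column per time step. A continual mechanism must answer each new column with a synthetic column, which it can never revise. The goal is that, at every time step and for every pattern of length at most $k$, about as many synthetic rows as real rows end in that pattern.

Bun, Gaboardi, Neunhoeffer, and Zhang (2024) introduced this problem. Their mechanism keeps noisy counts nonnegative by adding a number of rows exponential in $k$. Babashah et al. (2026) removed this padding. Their main theorem (Theorem 1, made precise in their Theorems 3 and 4) gives a $\rho$-zCDP mechanism for binary data that outputs exactly $n$ rows. For every $\beta\in(0,1)$, with probability at least $1-\beta$, its error at all time steps and on all patterns of each length $\ell\le k$ is at most

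$$\ell(\ell+1)\sqrt{\frac{kT}{\rho}}\,\ln\frac{n(n+1)kT}{\beta}. \tag{1}$$

Their mechanism fills in a recursive family of $2\times2$ tables with the exponential mechanism. The proof, which is the only one we know of, uses six lemmas. These include a nested induction showing that the tables describe a dataset, a twelve-inequality check that each table has a good solution, and separate recursions for undercounts and overcounts. This suggests a question:

*Is there a direct reason why an accurate synthetic dataset can always be extended accurately by one more column?*

### 1.1 Our contributions

We give such a reason, and it leads to a shorter proof of a stronger statement.

**Theorem 1** (Informal version of Theorems 2 and 3). *For every $\rho>0$, window length $k\ge1$, and alphabet size $d\ge2$, Algorithm 1 is $\rho$-zCDP and continually releases a synthetic dataset with exactly $n$ rows. For every $\beta\in(0,1)$, with probability at least $1-\beta$, its error at all time steps and on all patterns of each length $\ell\le k$ is $O(\ell\sqrt{(kT/\rho)\ln(dnkT/\beta)})$.*

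This compares with the result of Babashah et al. in three ways.

1. The proof consists of one pairing lemma, one induction, and a sensitivity calculation (Appendices D and E). The only privacy facts it uses are the Gaussian mechanism and post-processing.
2. It gives (1) with the same constant for all parameter values (Remark 1). It also replaces $\ell^2$ by $\ell$, and the logarithm by its square root.
3. Categorical data needs no separate analysis (Appendix F).

Running time is not part of the theorem, but we address it too. Algorithm 1 runs in polynomial time. For binary data, a variant satisfying (1) matches their $O(nkT)$ time in expectation, or in the worst case if $\beta$ is fixed in advance (Remark 2).

Our mechanism differs from theirs. For completeness, Appendix G gives a separate short proof of the guarantee for their mechanism.

## 2 Technical Overview

Let $C^t_s$ and $p^t_s$ be the numbers of real and synthetic rows that end in the pattern $s$ at time $t$.

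**Binary Data.** Ignore privacy for a moment, and suppose that $t-1$ synthetic columns have been published. Pair real rows with synthetic rows greedily, longest common suffix first, and let each synthetic row copy the new bit of its partner. For every pattern $w$, all but $|C^{t-1}_w-p^{t-1}_w|$ of the rows ending in $w$ are paired with each other. Such pairs contribute nothing to the errors of $w0$ and $w1$. Hence

$$|C^t_{wb}-p^t_{wb}|\le|C^{t-1}_w-p^{t-1}_w|\qquad\text{for every pattern $w$ and bit $b$.}$$

The copied column is not private, and the mechanism never computes it. It only shows that some column fits the noisy counts well, so the best-fitting column does too. If all noise values are at most $\eta$ in absolute value, using the best-fitting column costs an extra $2\eta$ in the error bound. Each step back in time shortens the pattern by one symbol, and the empty pattern has no error. Patterns of length $\ell$ therefore have error at most $2\ell\eta$.

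**Categorical Data.** A row can copy a symbol as easily as a bit, so we work with a general alphabet throughout.

**Comparison with Prior Work.** Babashah et al. fix the counts at time $t$ one length after another. Their Table 2 shows that fixing the shorter counts first can force the error to double at the next length. This is why they control undercounts first and then deduce a bound on overcounts, which costs a second factor of $\ell$. Choosing the whole column at once avoids the obstacle. It also removes the need for a consistency proof, since our counts are by definition those of a dataset.

We keep two ideas from their mechanism: treating every length up to $k$, and skipping patterns that no synthetic row can reach. Adding Gaussian noise to window counts goes back to Bun et al. (2024).

## 3 Conclusion

Cardinality-preserving continual release follows from a deterministic fact about pairing two collections of strings, together with the Gaussian mechanism. The resulting error is linear in the pattern length. We do not know whether this dependence is necessary, and we have not evaluated the mechanism empirically.

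## References

Negar Babashah, Anamay Chaturvedi, Monika Henzinger, and Teresa Anna Steiner. Cardinality-preserving continual release of private synthetic longitudinal data. arXiv:2612.48806, 2026.

Boaz Barak, Kamalika Chaudhuri, Cynthia Dwork, Satyen Kale, Frank McSherry, and Kunal Talwar. Privacy, accuracy, and consistency too: a holistic solution to contingency table release. In *PODS*, pp. 273–282, 2007.

Mark Bun and Thomas Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC 2016-B*, pp. 635–658, 2016.

Mark Bun, Marco Gaboardi, Marcel Neunhoeffer, and Wanrong Zhang. Continual release of differentially private synthetic data from longitudinal data collections. *Proceedings of the ACM on Management of Data*, 2024.

Maxime Mathey-Prevot and Alain Valette. Wasserstein distance and metric trees. arXiv:2110.02115, 2021.

Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, pp. 94–103, 2007.

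Florian Völlering. On maximal agreement couplings. arXiv:1608.01511, 2016.

## A Other Related Work

In the batch setting, Barak et al. (2007) add noise to statistics and then find a table that minimizes the largest deviation from them. There the real dataset shows that a good fit exists. In the continual setting the real dataset is no longer a candidate, because earlier columns are already published. Lemma 2 supplies a replacement.

The pairing in that lemma is a known construction. It is the usual bottom-up solution of optimal transport on a tree (see, e.g., Mathey-Prevot and Valette, 2021). With rows read backwards, it is a finite instance of a maximal agreement coupling (Völlering, 2016). Our contribution is its use for extending a synthetic dataset, and we prove the property we need directly.

## B Preliminaries

Fix positive integers $n,k,T$ and an alphabet $\Sigma$ of size $d\ge2$. The input $D\in\Sigma^{n\times T}$ is revealed one column at a time. After seeing column $D^t$, the mechanism publishes a column $\widehat D^t\in\Sigma^n$. Two inputs are *neighbors* if they differ in at most one row.

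For a string $s$ over $\Sigma$ with $|s|\le t$, a row *ends in $s$ at time $t$* if $s$ is a suffix of its first $t$ symbols. The numbers of real and synthetic rows that do so are $C^t_s$ and $p^t_s$, and the *error* is $e^t_s=C^t_s-p^t_s$. Every row ends in the empty string $\emptyset$, so $e^t_\emptyset=n-n=0$ for all $t\ge0$.

Given the first $t-1$ synthetic columns, we write $p^t_s(y)$ for the value that $p^t_s$ takes if the next column is $y\in\Sigma^n$.

### B.1 Differential Privacy fundamentals

**Definition 1** (Bun and Steinke, 2016). *A mechanism $\mathcal M$ is $\rho$-zCDP if, for all neighbors $D,D'$ and all $\alpha>1$, the Rényi divergence of order $\alpha$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\rho\alpha$.*

For a continual mechanism, $\mathcal M(D)$ is the whole sequence of published columns.

**Fact 1** (Bun and Steinke, 2016). *Suppose $\|f(D)-f(D')\|_2\le\Delta$ for all neighbors $D,D'$. Adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of $f(D)$ is $\Delta^2/(2\sigma^2)$-zCDP, and so is releasing any function of the result.*

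We also use the standard bound $\Pr[|Z|>u]\le e^{-u^2/2}$ for $Z\sim\mathcal N(0,1)$ and $u\ge0$. Throughout, $\sigma=\sqrt{kT/\rho}$.

## C The Mechanism

---

**Algorithm 1: Best-Fitting Column**

**Input:** Real columns $D^1,\dots,D^t$ and synthetic columns $\widehat D^1,\dots,\widehat D^{t-1}$.
**Output:** Synthetic column $\widehat D^t$.
**Parameters:** $n,\Sigma,k,T,\rho$.

1. Let $W^t=\{w:\ 0\le|w|<\min(k,t),\ p^{t-1}_w\ge1\}$ and $A^t=\{wb:\ w\in W^t,\ b\in\Sigma\}$.
2. For each $s\in A^t$, set $\widehat C^t_s=C^t_s+X^t_s$ with fresh noise $X^t_s\sim\mathcal N(0,\sigma^2)$.
3. Publish a column $y\in\Sigma^n$ that minimizes
$$\operatorname{misfit}_t(y)=\max_{s\in A^t}\frac{|\widehat C^t_s-p^t_s(y)|}{2|s|-1}.$$

---

Ties are broken by any fixed rule that reads only the noisy counts and the earlier synthetic columns. The output has $n$ rows by construction. Each row has one suffix of each length, so $|W^t|\le nk$ and $|A^t|\le dnk$.

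The next lemma concerns only running time, and the accuracy and privacy proofs do not use it. We charge unit cost for arithmetic on reals, rounding, and drawing a Gaussian.

**Lemma 1.** *Let $d=2$. Given $h\ge0$, one can find a column of misfit at most $h$, or report that none exists, in time $O(nk)$. Consequently Algorithm 1 runs in time $O((nkT)^3)$.*

*Proof.* View $W^t$ as a tree with root $\emptyset$, where the children of $w$ are those of $0w,1w$ that lie in $W^t$. The tree and all needed counts are found in time $O(nk)$ by inserting the reversed windows of the rows into tries. Each synthetic row ends in exactly one leaf at time $t-1$.

Put $u_w=p^t_{w1}(y)$, so that $p^t_{w0}(y)=p^{t-1}_w-u_w$. An integer vector $(u_w)$ comes from a column exactly when $0\le u_w\le p^{t-1}_w$ for all $w$ and each internal node's value is the sum of its children's values. These bounds and the condition $\operatorname{misfit}_t(y)\le h$ amount to confining each $u_w$ to an interval of integers $I_w$.

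Set $J_w=I_w$ at the leaves and $J_w=I_w\cap\sum_{v\text{ child of }w}J_v$ elsewhere. Then $J_w$ is the interval of values of $u_w$ attainable under the constraints in the subtree of $w$. A column exists exactly when the root's interval is nonempty, and one is found by splitting a value in that interval down the tree. Both passes take constant time per node.

Finally, the minimum misfit is one of the $O(n^2k)$ numbers $|\widehat C^t_s-i|/(2|s|-1)$ with $s\in A^t$ and $i\in\{0,\dots,n\}$, and we can test them all. ∎

## D Accuracy Analysis

**Theorem 2.** *For every input and every $\beta\in(0,1)$, with probability at least $1-\beta$, Algorithm 1 satisfies*

$$\max_{s\in\Sigma^\ell}|C^t_s-p^t_s|\le2\ell\sqrt{\frac{2kT}{\rho}\ln\frac{dnkT}{\beta}}\qquad\text{for all $1\le t\le T$ and $1\le\ell\le\min(k,t)$.}$$

We first show that a good next column always exists.

**Lemma 2** (Copying). *For every $t\ge1$ and any first $t-1$ synthetic columns, there is a column $y^*$ such that*

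$$|C^t_{wb}-p^t_{wb}(y^*)|\le|e^{t-1}_w|\qquad\text{for all $w$ with $|w|\le t-1$ and all $b\in\Sigma$.}$$

*Proof.* Consider the first $t-1$ symbols of each row. Among the unpaired rows, pair a real row and a synthetic row whose common suffix is longest, and repeat until all rows are paired. Let $y^*$ give each synthetic row the symbol that its partner reports at time $t$.

Fix $w$. Call a row *stray* if it ends in $w$ at time $t-1$ and its partner does not. There cannot be both a real stray and a synthetic stray. Indeed, when the earlier of the two was paired, both were available and shared a suffix of length $|w|$, while the chosen pair did not.

So the strays all lie on one side, and the other rows ending in $w$ are paired with each other. The number of strays is therefore $|C^{t-1}_w-p^{t-1}_w|=|e^{t-1}_w|$. A pair of rows ending in $w$ contributes equally to $C^t_{wb}$ and $p^t_{wb}(y^*)$, and each stray changes their difference by at most one. ∎

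*Proof of Theorem 2.* Let $\eta$ be the largest $|X^t_s|$ drawn during the run. We show by induction on $t$ that

$$|e^t_s|\le2|s|\,\eta\qquad\text{whenever }|s|\le\min(k,t). \tag{2}$$

This holds for the empty pattern, which covers $t=0$. Let $t\ge1$, and take $y^*$ from Lemma 2. For every $s=wb\in A^t$, the induction hypothesis gives

$$|\widehat C^t_s-p^t_s(y^*)|\le\eta+|e^{t-1}_w|\le(2|s|-1)\,\eta .$$

Thus $y^*$ has misfit at most $\eta$, and so does the published column. For $s\in A^t$ it follows that

$$|e^t_s|\le\eta+|\widehat C^t_s-p^t_s|\le2|s|\,\eta .$$

If $s=wb\notin A^t$, then $p^{t-1}_w=0$. Hence $p^t_s=0$ and $|e^t_s|=C^t_s\le C^{t-1}_w=|e^{t-1}_w|\le2|s|\eta$. This proves (2).

The set $A^t$ has at most $dnk$ elements and is determined before the noise at time $t$ is drawn. A union bound therefore gives

$$\Pr[\eta>\sigma u]\le dnkT\cdot\Pr[|Z|>u]\le dnkT\,e^{-u^2/2}. \tag{3}$$

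Take $u=\sqrt{2\ln(dnkT/\beta)}$ and apply (2). ∎

**Remark 1** (Recovering the constant in (1)). Let $L=\ln(dnkT/\beta)$, so $L\ge\ln2$. With probability at least $1-\beta$ we have $\eta\le\sigma\min\{L,\sqrt{2L}\}$.

For $L\ge2$ the minimum is $\sqrt{2L}$, and this was just proved. The remaining case arises only when $nkT\le3$. There, take $u=L$ in the first inequality of (3) and use $\Pr[|Z|>u]\le e^{-u}$ for $u\ge\ln2$. This bound holds at $u=\ln2$ because the median of $|Z|$ is $0.674\ldots<\ln2$. It extends to larger $u$ because $\ln\Pr[|Z|>u]$ is concave and vanishes at $0$.

By (2), the error is then at most $2\ell\sigma L$. For $d=2$ this is at most (1), since $2\ell\le\ell(\ell+1)$ and $2n\le n(n+1)$.

**Remark 2** (Linear time for binary data). Suppose step 3 first runs the test of Lemma 1 with a fixed $h$, and minimizes the misfit only if the test fails. The proof of (2) goes through with $\max\{\eta,h\}$ in place of $\eta$. It also shows that no test fails if $\eta\le h$.

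- If $\beta$ is known, take $h=\sigma\min\{L,\sqrt{2L}\}$, and on failure publish the all-zero column instead of minimizing. The time is $O(nkT)$ in the worst case, and Theorem 2 and Remark 1 hold for this $\beta$.
- Otherwise, let $M=2nkT$ and take $h=\sigma\min\{\ln M,\sqrt{8\ln M}\}$. By (3) and $x^2/2\ge4x-8$, some test fails with probability at most $e^8M^{-3}$. The expected time is therefore $O(nkT)$. For every $\beta$, the error is at most $2\ell\sigma\min\{L,\sqrt{8L}\}$ with probability at least $1-\beta$, which again implies (1).

## E Privacy Analysis

**Theorem 3.** *Algorithm 1 is $\rho$-zCDP, as are the variants in Remark 2.*

*Proof.* The output distribution is unchanged if we draw $\widehat C^t_s$ for all $t\le T$ and all $s$ with $1\le|s|\le\min(k,t)$, and let the algorithm read only the entries it needs. The published columns are then a function of this one noisy vector.

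The vector $(C^t_s)$ consists of at most $kT$ histograms, one for each time step and length. Replacing a row changes at most two entries of each histogram, each by one. So Fact 1 applies with $\Delta^2=2kT$, and $\Delta^2/(2\sigma^2)=\rho$. ∎

This completes the proof of Theorem 1.

## F Categorical Data

Theorems 2 and 3 already cover every alphabet. For $d>2$ and $c=\lceil\log_2d\rceil$, the error bound in Theorem 5 of Babashah et al. is at least $c^2\ell(c\ell+1)\,\sigma\ln(2nkT/\beta)$. Remark 1 gives error at most $2c\ell\,\sigma\ln(2nkT/\beta)$, so their categorical guarantee follows as well.

For general $d$, the test in Lemma 1 becomes a flow problem. Take one copy of the tree $W^t$ for each $b\in\Sigma$, with arcs directed toward the root and from the root to a common sink. Each synthetic row supplies one unit of flow and has an arc to its own leaf in every copy.

Integral flows correspond to columns $y$, and the arc leaving $w$ in copy $b$ carries $p^t_{wb}(y)$. The condition $\operatorname{misfit}_t(y)\le h$ puts integer lower and upper bounds on these arcs, so a maximum-flow computation decides it. Algorithm 1 thus runs in time polynomial in $n,k,T,d$. The categorical mechanism of Babashah et al. is faster, at $O(nkT\log^2d)$.

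## G Revisiting the Analysis of Babashah et al. (2026)

Nothing above depends on this section. Here we reprove the guarantee for the original mechanism. We follow its authors' plan and privacy argument, but replace their case analysis by the following elementary observation.

**Completion.** Suppose the row and column sums of a nonnegative integer table are at most prescribed integer margins, and the row and column margins have the same total. Then the entries can be increased to meet the margins exactly. Indeed, while some row is short, some column is short too, and we add one where they cross.

### G.1 The Mechanism

Let $\Sigma=\{0,1\}$ and $x^+=\max\{x,0\}$. At time $t$, the mechanism chooses the counts of lengths $j=1,\dots,\min(k,t)$ in order.

- For $j=1$, the candidates are the pairs $(p^t_0,p^t_1)$ of nonnegative integers with sum $n$.
- For $j\ge2$ and each $z\in\{0,1\}^{j-2}$, the candidates are the nonnegative integer tables $(p^t_{azb})_{a,b\in\{0,1\}}$ with row sums $p^{t-1}_{az}$ and column sums $p^t_{zb}$.

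The row margins total $p^{t-1}_z$. So do the column margins, by the constraints imposed at length $j-1$. Completing the zero table therefore shows that a candidate exists. The row sums at the last length allow the synthetic rows to be extended to have the chosen counts of that length. The column sums then make all shorter counts correct.

Each choice uses the exponential mechanism with $\varepsilon=1/\sigma$. A candidate's score is minus the largest value of $(e^t_s)^+$ among its entries, and has sensitivity at most one. With $N$ candidates, such a call is $\varepsilon$-DP, and with probability at least $1-\beta'$ its score is within $(2/\varepsilon)\ln(N/\beta')$ of the best (McSherry and Talwar, 2007).

### G.2 A Shorter Analysis

**Theorem 4** (Babashah et al., 2026). *This mechanism is $\rho$-zCDP and satisfies (1) with probability at least $1-\beta$.*

*Proof.* Fix two neighboring inputs. For each $t$ and $j$, the true counts differ in at most two calls, and the inputs determine which. Given the past, all other calls have identical distributions. An $\varepsilon$-DP call is $\varepsilon^2/2$-zCDP, and Rényi divergence bounds add under adaptive composition (Bun and Steinke, 2016). The total is at most $2kT\cdot\varepsilon^2/2=\rho$.

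Each call has at most $n+1$ candidates. A table with $p^{t-1}_z=0$ has only one, so at most $nkT$ calls involve a choice. With probability at least $1-\beta$, every call is therefore within $\gamma=2\sigma\ln(n(n+1)kT/\beta)$ of its best score. Assume this event.

We claim that $e^t_s\le j\gamma$ for all $t$ and all $s$ of length $j\le\min(k,t)$. For $j=1$, this holds because the true counts are a candidate. For $j\ge2$, put $\delta=(j-1)\gamma$ and consider the table with entries $(C^t_{azb}-\lfloor\delta\rfloor)^+$. Errors are integers, so by induction those of length $j-1$ are at most $\lfloor\delta\rfloor$. The row and column sums of this table are thus at most

$$(C^{t-1}_{az}-\lfloor\delta\rfloor)^+\le p^{t-1}_{az}\qquad\text{and}\qquad(C^t_{zb}-\lfloor\delta\rfloor)^+\le p^t_{zb},$$

respectively. Completing it gives a candidate with score at least $-\delta$. The chosen table then has score at least $-j\gamma$, which proves the claim.

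Finally, let $|s|=\ell$, and let $s_j$ be the length-$j$ suffix of $s$ with its first bit flipped. Every row ends in exactly one of $s,s_1,\dots,s_\ell$. Both datasets have $n$ rows, so

$$-e^t_s=\sum_{j=1}^{\ell}e^t_{s_j}\le\frac{\ell(\ell+1)}2\,\gamma .$$

Together with $e^t_s\le\ell\gamma$, this gives (1). ∎
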